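# A Constant-Round MapReduce 2-Approximation for Metric r-Gather

Claude

*Autonomous unpublished manuscript*

**Abstract**

The r-gather problem asks for a clustering of minimum radius in which every cluster has at least r points. In (r, ϵ)-gather, up to ϵn of the n points may be discarded. The best MapReduce algorithms we know of for general metrics are due to Aghamolaei, Ghodsi and Miri. They have factors 3+ξ and 7+ξ, respectively, and take O(1/ξ) rounds.

We give a randomized 2-approximation for r-gather that takes O(1) rounds and meets the size constraints exactly. It uses linear total memory and $O(k^2n^\delta)$ memory per server, where k is the number of optimal clusters and δ > 0 is any constant. The factor 2 is optimal. For (r, ϵ)-gather we obtain, in O(1) rounds, factor 4 with linear total memory and factor 3 with quadratic total memory.

## 1 Introduction

A standard way to protect the individuals in a data set is to publish only groups of records, each large enough to hide its members [14]. For records in a metric space, Aggarwal et al. [1] formulated this task as **r-gather**, and its version with outliers as **(r, ϵ)-gather**.

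**Definition 1.1** *Let P be a set of n ≥ r points in a metric space. An r-gather clustering is a partition of P into clusters of at least r points, with one point of each cluster designated as its center. Its radius is the largest distance from a point to its center. An (r, ϵ)-gather clustering may leave up to $z=\lfloor \epsilon n\rfloor<n$ points unclustered. In both problems, $R^*$ denotes the minimum radius.*

Sequentially, r-gather has a 2-approximation, and any smaller factor is NP-hard [1]. With outliers, [1] gives factor 4, and Armon's method [3] gives factor 3.

Aghamolaei, Ghodsi and Miri [2] studied both problems in MapReduce, on p servers of memory m. They assume $pk^2\le m$, where k bounds the number of optimal clusters. Their main theorem is a (3+ξ)-approximation for r-gather in O(1/ξ) rounds. Later work removed the dependence on k in Euclidean spaces [6] and doubling metrics [5], with larger factors and a non-constant number of rounds.

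A related problem is **lower-bounded k-center**, which is r-gather with at most k clusters. Its case r = 1 is k-center, for which constant-round (2+ξ)-approximations are known [8, 9]. For general r, one must also solve an assignment problem whose input does not fit on a server. An approximate solution to that problem would violate the size constraints.

We solve the assignment problem exactly in a constant number of rounds. This gives factor 2 for r-gather and for lower-bounded k-center whenever $m\ge k^2n^\delta$ (Theorem 7).

In the usual regime $m\le n^{1-\delta}$, our assumption is weaker than that of [2], since $pk^2\le m$ and $pm\ge n$ imply $m/k^2\ge n/m\ge n^\delta$. Their assumption also forces $m\ge k\sqrt n$, which ours does not. We need no bound on the aspect ratio, and all local computation takes polynomial time. Unlike those of [2], our algorithms are randomized. Table 1 compares the results.

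Table 1: Previous and new bounds. Our bounds are for total memory O(n) unless noted.

| **Conditions** | **Memory m** | **Rounds** | **App.** | **Refs** |
|---|---|---|---|---|
| *r-gather:* | | | | |
| Euclidean | $n^\delta$ | $O(\log^\xi n)$ | O(1) | [6] |
| doubling | $n^\delta$ | $O((\log\log n)^2)$ | O(log log log n) | [5] |
| any metric | $pk^2$ | O(1/ξ) | 3+ξ | [2] |
| any metric | $k^2n^\delta$ | **O(1)** | **2** | Thm. 7 |
| lower bound | any | Ω(n/m) | < 2 | Thm. 2 |
| *lower-bounded k-center:* | | | | |
| any metric | $pk^2$ | O(1) | 6+ξ | [2] |
| any metric | $k^2n^\delta$ | **O(1)** | **2** | Thm. 7 |
| *(r, ϵ)-gather:* | | | | |
| any metric | $pk^2$ | O(1/ξ) | 7+ξ | [2] |
| any metric | $(k+z/r)^2n^\delta$ | **O(1)** | **4** | Thm. 10 |
| total memory $O(n^2)$ | $(n/r)n^\delta$ | **O(1)** | **3** | Thm. 11 |

Several ingredients come from earlier work. The sequential rules for choosing centers are from [1, 3]. Sampling in residual networks goes back to Karger and Levine [10]. Our compression step adapts the directed hypergraph sparsifier of Oko, Sakaue and Tanigawa [13], and the search for the radius is a form of Megiddo's parametric search [12]. The main new steps are the exact constant-round assignment (Section 4.2) and a constant-round greedy selection with exact cluster sizes (Section 5.1).

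## 2 Preliminaries

Write $B(x,\tau)=\{y\in P: d(x,y)\le\tau\}$ and $B(S,\tau)=\bigcup_{x\in S}B(x,\tau)$. For a vector b, write $b(U)=\sum_{u\in U}b_u$.

Throughout, δ ∈ (0,1) is fixed, n is sufficiently large, and hidden constants may depend on δ. For a large constant C, we set

$$t=\lceil n^{\delta/7}\rceil,\qquad L=\lceil Ct^2\ln n\rceil,\qquad q=\lceil 14/\delta\rceil+1 .$$

A quantity that starts at most n and shrinks by a factor $\sqrt t$ per step is at most 1 after q−1 steps, and less than 1 after q steps.

"With high probability" (w.h.p.) means with probability $1-n^{-c}$, where c can be made any constant by increasing C. We use the following Chernoff bound. If Z is binomial, $M\ge \mathbb E Z$ and 0 < γ ≤ 1, then

$$\Pr\big[\,|Z-\mathbb EZ|>\gamma M\,\big]\le 2e^{-\gamma^2M/3}.\tag{1}$$

### 2.1 MapReduce

We use the MPC model [4]. There are p servers, each of which stores, sends and receives O(m) words per round, where m ≤ n ≤ pm. The input is distributed arbitrarily. A point or a distance takes O(1) words. The metric is given by an oracle, which a server may query on any two points that it stores. Except in Theorem 11, we have p ≤ n, and $p=\lceil n/m\rceil$ suffices.

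We place the servers at the leaves of a tree of arity at most t and height $h\le\lceil 7/\delta\rceil$. Each inner node is simulated by its leftmost leaf. A *sweep* passes messages up or down the tree in h rounds. If the messages have μ words, each server handles O(tμ) words.

A constant number of sweeps suffices to broadcast a message or to add up vectors. It also suffices to draw independent uniform samples from a distributed set: counts go up, the requested draws are split randomly on the way down in proportion to the counts, and the samples go up.

### 2.2 k-Center

A set is *τ-separated* if all its pairwise distances exceed τ. A *τ-net* of V ⊆ P is a τ-separated set S ⊆ V with $V\subseteq B(S,\tau)$. Nets underlie the 2-approximation for k-center, and they can be found by the known sample-and-prune method [9, 11]. We include a proof for completeness.

**Algorithm 1** Net

```
Input: V ⊆ P, a threshold τ, a size bound κ
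Output: a τ-net of V, or FAIL
1: S = ∅
2: repeat q times, stopping early if W = V \ B(S,τ) is empty
3:     draw κt uniform samples from W
       ▷ at the root
4:     scan the samples, adding x to S whenever x ∉ B(S,τ)
5:     if |S| > κ, return FAIL; otherwise broadcast S
6: return S if V ⊆ B(S,τ), and FAIL otherwise
```

**Lemma 1** *If every τ-separated subset of V has at most κ points, then Algorithm 1 returns a τ-net w.h.p. It uses O(q) sweeps with messages of O(κt) words.*

**Proof.** Fix an iteration. Call a nonempty set S′ of at most κ points *bad* if $|W\setminus B(S',\tau)|\ge |W|\,C\ln n/t$. A fixed bad set covers all the samples with probability at most $n^{-C\kappa}$, and there are at most $n^\kappa$ bad sets. The updated S covers all the samples, so w.h.p. it is not bad. Hence |W| shrinks by a factor of at least $\sqrt t$ in every iteration. □

## 3 Lower Bound

NP-hardness [1] does not apply to servers with unlimited computing power. For such servers, [2] argues that a factor below 2 needs k rounds. A standard query argument gives a polynomial bound even when k = 1.

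**Theorem 2** *An algorithm that approximates r-gather within a factor less than 2, with probability at least 2/3, needs $\Omega(n^2/(pm^2))$ rounds. For linear total memory, this is Ω(n/m).*

**Proof.** One round evaluates $O(pm^2)$ distinct distances. It suffices to show that the total number Q of queries is $\Omega(n^2)$.

Let r = n = 2ν and P = X ∪ Y, with |X| = |Y| = ν. Choose a function f: X → Y and a point o ∈ X uniformly and independently. Distinct points of Y have distance 2, and d(x, f(x)) = 2 for all x ∈ X∖{o}. All other distances are 1. This is a metric. There can be only one cluster, and its radius is 1 if its center is o and 2 otherwise.

Fix the random bits of the algorithm. Run it for at most Q queries on the modified instance in which d(o, f(o)) = 2 as well. This run is independent of o. Call x ∈ X *exposed* if the pair (x, f(x)) is queried.

At most 2Q/ν points x are compared with more than ν/2 points of Y. Each of the first ⌊ν/2⌋ such comparisons for a point x exposes it with conditional probability at most 2/ν. So the expected number of exposed points is at most 4Q/ν.

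Unless o is exposed, the run on the true instance is identical to this run. The success probability is therefore at most $4Q/\nu^2+1/\nu$, which gives $Q=\Omega(n^2)$. □

With outliers, the same round bound holds for every fixed factor. Take r = 2 and z = n−2, and let all distances be 1 except for one random pair at a tiny distance. Then k = 1, but finding the pair takes $\Omega(n^2)$ queries. Thus, in our model with linear total memory, the memory assumption for (r, ϵ)-gather cannot be in terms of k alone.

## 4 r-Gather in MapReduce

Our algorithm (Algorithm 2) searches for a threshold τ using a subroutine **Decider(τ)**. A search over powers of 1+ξ would lose a factor 1+ξ, and the servers cannot enumerate all pairwise distances. We therefore run one *master* copy of the decider without fixing τ, and resolve its comparisons as they arise.

**Algorithm 2** r-Gather

```
Input: P distributed among the servers, a decider
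Output: a clustering
 1: if Decider(0) succeeds, return its clustering
 2: lo = 0, hi = ∞
 3: for each round of the master copy do
 4:     Λ = the multiset of values d(x,y) and d(x,y)/2, over all
            x, y stored on a common server in the master copy
 5:     while some value of Λ lies in the open interval (lo,hi) do
 6:         draw t such values uniformly
 7:         run Decider on them in parallel, with fresh random bits
 8:         if some run succeeds, set hi to the least successful
            value and save the clustering of that run
 9:         set lo to the largest drawn value below hi, if any
10:     execute this round of the master copy with τ = lo
11: return the better of the saved clustering and the master's
```

### 4.1 r-Gather Bounds

We first state what the search requires of a decider.

**Definition 4.1** *An (α, D)-decider is a randomized algorithm with input τ ≥ 0, a fixed number of rounds, and the following properties.*

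- *(a) Each server sends and receives O(m/t) words in total. Between rounds, it needs to keep only its input points and these messages.*
- *(b) The value τ is used only in tests d(x,y) ≤ τ and d(x,y) ≤ 2τ.*
- *(c) Every run returns FAIL or a feasible clustering of radius at most ατ.*
- *(d) For each τ ≥ D, it succeeds w.h.p.*

In our deciders, a run that would exceed the stated message size is aborted with FAIL. Thus (a) holds on every run.

**Lemma 3** *Given an (α, D)-decider with ρ rounds, Algorithm 2 w.h.p. returns a feasible clustering of radius at most αD in O(ρq(ρ+h)) rounds. It uses O(m) memory per server and does not need to know D.*

**Proof.** By (a), t copies of the decider fit in O(m) memory, since a server can process the copies one after another in the same work space. A server can also enumerate its part of Λ without storing it.

Consider one iteration of the while loop, and sort the $N=O(n^3)$ values of Λ in (lo, hi). W.h.p. every block of $\lceil NC\ln n/t\rceil$ consecutive values contains a drawn value. The new open interval contains no drawn value, so N shrinks by a factor of at least $\sqrt t$. The loop thus ends after O(q) iterations, which gives the round bound.

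When the master tests a value, that value is at most lo or at least hi. The intervals [lo, hi) are nonempty and nested. By (b), the execution of the master so far therefore always agrees with Decider(τ) for every τ in the current interval.

Fix the master's random bits in advance. By (d) and a union bound, the following two events both hold w.h.p.: Decider(D) succeeds on those bits, and no run in lines 1 and 7 fails on a value τ ≥ D.

If line 1 succeeds, the radius is 0. Otherwise lo is always a value on which a run failed, so lo < D. If hi ≤ D at the end, the saved clustering has radius at most αD. If hi > D at the end, the master's execution is that of Decider(D). It then succeeds with radius at most αD. □

### 4.2 r-Gather Decider

In the rest of Section 4, assume $m\ge k^2n^\delta$, and call an r-gather clustering feasible if it has at most k clusters. Let D be the least number such that P can be partitioned into at most k parts, each with at least r points and diameter at most D.

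The decider takes a τ-net S of P as its centers. Each point x then has a nonempty *list* $N(x)=S\cap B(x,\tau)$. It remains to assign every point to a center on its list so that every center receives at least r points. We start from an arbitrary assignment and repeatedly shrink the total shortage by a factor $\sqrt t$.

#### 4.2.1 Cluster Re-assignments via Compressed Flows

**Definition 4.2** *An item is a pair (u, N) with u ∈ N ⊆ S. It represents a point with current center u and list N. Let H be a multiset of items, and let $\ell^H_u$ count its items with current center u.*

- *A re-assignment of H sends each item to a center on its list. A fractional re-assignment may split an item among these centers.*
- *The effect of a re-assignment is the vector b such that each u ∈ S receives $\ell^H_u+b_u$ items.*
- *An item (u, N) enters U ⊆ S if u ∉ U and N ∩ U ≠ ∅. The number of items of H that enter U is $c_H(U)$.*

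An item is stored as a point together with its current center, and its list is recomputed from S when needed. Equal items are stored once, with a multiplicity. So each distinct item takes O(1) words.

**Lemma 4** *A vector b with b(S) = 0 is the effect of a fractional re-assignment of H if and only if $b(U)\le c_H(U)$ for all U ⊆ S. If b is also integral, the re-assignment can be chosen integral.*

**Proof.** Exactly $\ell^H(U)+c_H(U)$ items have a list that meets U, so the condition is necessary.

Conversely, the condition gives $-b_u=b(S\setminus\{u\})\le c_H(S\setminus\{u\})\le \ell^H_u$. The demands $\ell^H_u+b_u$ are thus nonnegative, sum to |H|, and satisfy Hall's condition. By the max-flow min-cut theorem, the network that joins each item to the centers on its list has a flow meeting all demands. Integral demands admit an integral flow. □

We next compress a multiset of items while nearly preserving $c_H$. As in [13], we set aside items for every ordered pair of centers, and take a union bound over sets of pairs. We need two additional properties: the multiplicities must be integers, and no value $c_H(U)$ may increase. By Lemma 4, every effect available after compression can then be realized exactly on the original items.

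An item (u, N) *serves* the ordered pair (u, v) if v ∈ N∖{u}. Let β = 1/(2t) and $J=\lceil\log_2 n\rceil$.

**Algorithm 3** Compress

```
Input: a multiset H of items
Output: a multiset H'
1: for j = 0, ..., J do
2:     for each ordered pair (u,v) of distinct centers do
3:         move L·2^j of the remaining items that serve (u,v) to H_j
           (all of them, if fewer remain)
4: H' = H_0
5: for j = 1, ..., J and each item of H_j, independently do
6:     with probability (1-β)/2^(j-1), add 2^(j-1) copies of it to H'
7: return H'
```

The choices in line 3 are deterministic. In line 5, copies of an item are treated separately.

**Lemma 5** *Let |H| ≤ n and |S| ≤ k. W.h.p., H′ has $O(k^2t^2\log^2n)$ distinct items, |H′| ≤ |H|, and*

$$(1-1/t)\,c_H(U)\le c_{H'}(U)\le c_H(U)\qquad\text{for all }U\subseteq S.$$

**Proof.** We have $|H_j|\le k^2L2^j$. Each stage j ≥ 1 thus keeps at most $2k^2L$ items in expectation, and at most $4k^2L$ w.h.p. This bounds the number of distinct items.

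For j ≥ 1 and a set Π of ordered pairs, let X(j,Π) count the items of $H_j$ that serve some pair in Π. Let Y(j,Π) count the copies that these items contribute to H′. Then $Y(j,\Pi)/2^{j-1}$ is binomial. Apply (1) with γ = β/4 and $M=X(j,\Pi)/2^{j-1}+|\Pi|L$. We get

$$\big|Y(j,\Pi)-(1-\beta)X(j,\Pi)\big|\le\frac\beta4\Big(X(j,\Pi)+|\Pi|L2^{j-1}\Big),\tag{2}$$

except with probability at most $2n^{-C|\Pi|/192}$. There are at most $n^{2i}$ sets Π of size i, and (2) is trivial for Π = ∅. So w.h.p. (2) holds for all j and Π. Assume this, and fix U.

Let $x_j$ count the items of $H_j$ that enter U, and let $y_j$ count their copies in H′. Every item that serves a pair has been moved by stage J. Hence $c_H(U)=\sum_jx_j$ and $c_{H'}(U)=\sum_jy_j$. Also $y_0=x_0$.

Call a pair *full* in stage j if line 3 finds all $L2^j$ items for it. For 1 ≤ j ≤ J+1, define

$$\Pi_j=\{(u,v):u\notin U,\ v\in U,\ (u,v)\text{ is full in stage }j-1\},\qquad a_j=|\Pi_j|\,L2^{j-1}.$$

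The batches moved for these pairs in stage j−1 are disjoint, and all their items enter U. Therefore

$$a_j\le x_{j-1}.\tag{3}$$

For j ≥ 1, a pair served by an item of $H_j$ must have been full in stage j−1. So an item of $H_j$ enters U exactly when it serves a pair of $\Pi_j$. Now (2) gives

$$|y_j-(1-\beta)x_j|\le\tfrac\beta4(x_j+a_j)\qquad(1\le j\le J).\tag{4}$$

*Lower bound.* By (3) and (4), $y_j\ge(1-\frac{5\beta}4)x_j-\frac\beta4x_{j-1}$ for j ≥ 1. Summing gives $c_{H'}(U)\ge(1-\frac{3\beta}2)c_H(U)\ge(1-1/t)c_H(U)$.

*Upper bound.* The items counted by $X=X(1,\Pi_2)$ all enter U. They include the stage-1 batches of the pairs in $\Pi_2$, so $X\ge a_2=2|\Pi_2|L$. By (2),

$$Y(1,\Pi_2)\le(1-\beta)X+\tfrac{3\beta}8X\le X-\tfrac\beta2a_2 .$$

Every other item of $H_1$ contributes at most one copy. Hence $y_1\le x_1-\frac\beta2a_2$. For j ≥ 2, (3) and (4) give

$$y_j\le x_j-\tfrac{3\beta}4x_j+\tfrac\beta4a_j\le x_j-\tfrac\beta2a_{j+1}+\tfrac\beta2a_j .$$

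The sum telescopes to $c_{H'}(U)\le c_H(U)-\frac\beta2a_{J+1}\le c_H(U)$.

Finally, every item of H′ serves a pair, so it enters S∖{u} for exactly one u. Thus $|H'|=\sum_uc_{H'}(S\setminus\{u\})\le\sum_uc_H(S\setminus\{u\})\le|H|$. □

For $\ell\in\mathbb R^S$, define the *shortage* $\Phi(\ell)=\sum_{u\in S}\max\{0,r-\ell_u\}$. The decider sends compressed items up the tree and effects down the tree.

**Algorithm 4** Decider

```
Input: P, a threshold τ
Output: an r-gather clustering, or FAIL
 1: S = Net(P,τ,k); if this fails, return FAIL
 2: assign every point to the first center on its list
 3: repeat q times
 4:     compute the vector ℓ of cluster sizes
        ▷ from the leaves up
 5:     at a leaf w, H(w) = the items of its points
 6:     at an inner node w, H(w) = the union of the multisets received
 7:     each non-root node w sends H'(w) = Compress(H(w)) to its parent
        ▷ at the root
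 8:     find a re-assignment of H(root) whose effect b minimizes Φ(ℓ+b)
        ▷ from the root down
 9:     each inner node sends to each child w the effect b(w)
        of its re-assignment restricted to H'(w)
10:     w finds a re-assignment of H(w) with effect b(w)
        (if there is none, return FAIL)
11:     each leaf applies its re-assignment to its points
12: return the clusters if all have at least r points, otherwise FAIL
```

Line 10 is the flow problem of Lemma 4. Line 8 is also a maximum flow problem. With H = H(root), every item supplies one unit, and center u can absorb $\max\{0,\,r-\ell_u+\ell^H_u\}$ units. The minimum shortage equals the capacity left unused by a maximum flow, and unrouted items may go to any center on their lists. By flow integrality, line 8 does as well as any fractional re-assignment.

We compute all flows deterministically by augmenting paths, merging equal items and generating edges on demand. Cancelling cycles after each augmentation keeps the item–center edges that carry flow a forest. The time is polynomial, and the space is linear in k plus the number of distinct items.

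#### 4.2.2 Analysis

**Lemma 6** *Algorithm 4 is a (1, D)-decider with O(qh) rounds.*

**Proof.** There are O(q) sweeps, with messages of $O(k^2t^2\log^2n)$ words. Each server therefore handles $O(k^2t^3\log^2n)=O(m/t)$ words. A leaf can recompute its current assignment from its points, S, and the effects it has received. This proves (a), and (b) is immediate.

Points are assigned only to centers on their lists, so the radius is at most τ. Since S is τ-separated, each center s has N(s) = {s} and lies in its own cluster. Lines 1 and 12 check the number and the sizes of the clusters. This proves (c).

For (d), let τ ≥ D, and take a partition as in the definition of D. A τ-separated set has at most one point in each part. By Lemma 1, line 1 succeeds w.h.p.

An assignment with shortage 0 exists, by the argument of [1]. Give each part that contains a center entirely to that center, and give every other point to any center on its list. In particular |S|r ≤ n, so the initial shortage is at most n.

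Consider one iteration, and let G be the multiset of the items of all points. Applying Lemma 5 from the leaves up, w.h.p. every multiset has at most n items and every call to Compress satisfies the lemma. For every non-root node w and every U, Lemma 4 then gives

$$b(w)(U)\le c_{H'(w)}(U)\le c_{H(w)}(U).$$

The vector b(w) is integral and sums to 0, so line 10 succeeds by Lemma 4. The effect at an inner node is the sum of the effects at its children. Hence the new vector of cluster sizes is exactly ℓ+b.

The function $c_H$ is additive under unions of multisets, and each leaf-to-root path has at most h compressions. With θ = 1−h/t, it follows that

$$c_{H(\mathrm{root})}(U)\ge(1-1/t)^hc_G(U)\ge\theta\, c_G(U)\qquad\text{for all }U.$$

Let $b^*$ be the effect of moving from the current assignment to one with shortage 0. Then $b^*(U)\le c_G(U)$ for all U. By Lemma 4, $\theta b^*$ is the effect of a fractional re-assignment of H(root). Since Φ is convex,

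$$\Phi(\ell+b)\le\Phi(\ell+\theta b^*)\le(1-\theta)\Phi(\ell)+\theta\,\Phi(\ell+b^*)=\frac ht\,\Phi(\ell)\le\frac{\Phi(\ell)}{\sqrt t}.$$

After q iterations the shortage is less than 1. It is a nonnegative integer, so it is 0. □

### 4.3 Analysis

**Theorem 7** *Fix δ ∈ (0,1), and let $m\ge k^2n^\delta$. In every metric space, Algorithm 2 with Algorithm 4 as its decider w.h.p. computes a 2-approximation for lower-bounded k-center in $O(\delta^{-5})=O(1)$ rounds. It uses O(m) memory per server, O(n) total memory and polynomial local time. If some optimal r-gather clustering has at most k clusters, the output is a 2-approximation for r-gather.*

**Proof.** Use ⌈n/m⌉ servers. By Lemmas 3 and 6, we obtain at most k clusters, each with at least r points, of radius at most D. The number of rounds is $O(q^3h^2)=O(\delta^{-5})$. A cluster of radius R has diameter at most 2R. So D is at most twice the radius of any r-gather clustering with at most k clusters. □

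For r-gather, the number of optimal clusters need not be known, since we may take $k=\lfloor\sqrt{m/n^\delta}\rfloor$. The proof uses only diameters, so the guarantee also holds against an optimum whose centers lie outside P. By Theorem 2, no constant-round algorithm with linear total memory and m = o(n) has a smaller factor.

## 5 (r, ϵ)-Gather in MapReduce

Let $O_1,\dots,O_k$ be the clusters of an optimal solution. In this section, $D\le2R^*$ denotes their largest diameter. Let K ≥ k+z/r be an integer, and assume $m\ge K^2n^\delta$. We again use Algorithm 2, with a different decider.

The decider maintains a sequence S of centers. A point is *free* if it lies outside B(S,τ). Let F(a) be the set of free points in B(a,τ), and call e(a) = |F(a)|−r the *surplus* of a. A point a is *eligible* if it is free and e(a) ≥ 0. As S grows, an ineligible point never becomes eligible.

A sequential greedy algorithm in the style of [1] opens eligible points one at a time. Each step needs an exact count that depends on all earlier steps. We show how to perform many steps at once.

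### 5.1 Opening Centers

For each candidate a, we estimate how many points of F(a) are taken by the centers opened before it. The sampling rate is inversely proportional to e(a). If the estimate is too close to call, we postpone a. Its surplus is then much smaller in the next pass, so the next estimate is more precise.

If e(a) ≤ L, put $\pi_a=1$ and $\theta_a=e(a)$. Otherwise put $\pi_a=L/e(a)$ and $\theta_a=(1-1/t)L$.

**Algorithm 5** Open

```
Input: a set A of at most Kt candidates, the centers S, τ
Output: an extension of S
1: repeat q times
2:     compute and broadcast the set E of eligible points of A
       and their exact surpluses
       ▷ in parallel at the leaves
3:     for each a ∈ E, form M_a by including each point of F(a)
       with probability π_a, all choices being independent
4:     for all a, a' ∈ E, send up the list M_a ∩ B(a',τ); each node
       merges its lists for (a,a') and keeps at most L+1 entries
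       ▷ at the root
5:     T = ∅
6:     for a ∈ E, in order of identifiers do
7:         if a ∉ B(T,τ) and |M_a ∩ B(T,τ)| ≤ θ_a, append a to T
8:     append T to S and broadcast S
```

The root can evaluate line 7. If the list for some (a, a′) with a′ ∈ T has L+1 entries, the inequality is false because $\theta_a\le L$. Otherwise all these lists are complete, and their union is $M_a\cap B(T,\tau)$.

**Lemma 8** *W.h.p., every center added by Algorithm 5 is eligible with respect to the centers before it, and no point of A is eligible at the end.*

**Proof.** Fix a pass, and let F(a) and e(a) refer to its start. When a is scanned, put $g=|F(a)\cap B(T,\tau)|$ and $Z=|M_a\cap B(T,\tau)|$. At this moment, a is eligible exactly when a ∉ B(T,τ) and g ≤ e(a).

The current T depends only on the samples of earlier candidates. Conditioned on those samples, Z is binomial with parameters g and $\pi_a$.

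If e(a) ≤ L, then Z = g, and a is opened exactly when it is eligible. Either way, it is ineligible afterwards.

If e(a) > L, then (1) with γ = 1/t gives the following w.h.p.

- If g > e(a), then $\mathbb EZ>L$, so $Z\ge(1-1/t)\mathbb EZ>\theta_a$.
- If g ≤ (1−2/t)e(a), then $\mathbb EZ\le(1-2/t)L$, so $Z\le\mathbb EZ+L/t\le\theta_a$.

By the first statement, only eligible points are opened. By the second, a candidate that is still eligible after the pass has new surplus less than $2e(a)/t\le e(a)/\sqrt t$. After q−1 passes, every eligible candidate has surplus at most 1 ≤ L. The last pass therefore leaves none eligible. □

### 5.2 (r, ϵ)-Gather Decision

**Algorithm 6** (r, ϵ)-Gather Decision

```
Input: P, a threshold τ
Output: an (r,ϵ)-gather clustering, or FAIL
1: S = the empty sequence
2: repeat q times, stopping early if no point is free
3:     A = the set of points in Kt uniform draws from the free points
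4:     S = Open(A,S,τ)
   ▷ in parallel at the leaves
5: assign each point of B(S,τ) to the first center within distance τ
6: assign each other point of B(S,2τ) to the first center within 2τ
7: return the clusters if all have at least r points and at most
   z points are unassigned, otherwise FAIL
```

**Lemma 9** *Algorithm 6 is a (2, D)-decider with $O(q^2h)$ rounds.*

**Proof.** There are $O(q^2)$ sweeps, with messages of $O(K^2t^2L)$ words. Each server handles $O(K^2t^5\log n)=O(m/t)$ words. The free points are determined by S, and each $M_a$ can be discarded once its lists are formed. This gives (a). Property (b) is immediate.

Each center is free when it is opened, so line 5 assigns it to itself. Together with line 7, this gives (c).

For (d), let τ ≥ D. W.h.p. all calls to Algorithm 5 satisfy Lemma 8. Each center then receives, in line 5, the at least r points that made it eligible.

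We claim that w.h.p. every $O_i$ eventually contains a point that is not free. Since $O_i$ has diameter at most τ, this implies $O_i\subseteq B(S,2\tau)$, so at most z points remain unassigned. To prove the claim, let W be the set of free points at the start of an iteration.

*Case 1: $|W|\le Krt/(C\ln n)$.* The sample misses a cluster $O_i\subseteq W$ with probability at most $(1-r/|W|)^{Kt}\le n^{-C}$. So w.h.p. every such cluster contains a point a ∈ A. If the whole cluster stayed free, a would stay eligible, contrary to Lemma 8. The claim therefore holds after this iteration.

*Case 2: $|W|>Krt/(C\ln n)$.* The expected number of draws outside $\bigcup_iO_i$ is at most $Ktz/|W|\le CK\ln n$. By (1), w.h.p. there are at most $2CK\ln n$ such draws. The centers are τ-separated, so each $O_i$ contains at most one of them. Hence this iteration opens at most $s=3CK\ln n$ centers.

For a fixed set T ⊆ P with |T| ≤ s, let $W_T$ be the union of those sets $(O_i\cap W)\setminus B(T,\tau)$ that have at least r points. If $|W_T|\ge6C|W|\ln^2n/t$, the sample misses $W_T$ with probability at most $e^{-6CK\ln^2n}=n^{-2s}$. There are at most $(n+1)^s$ choices of T. So w.h.p. the sample meets every $W_T$ that is this large.

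Now let T be the set of centers actually opened in this iteration. Every point of $W_T$ is still eligible, so $A\cap W_T=\emptyset$ by Lemma 8. The number of points that remain free is therefore at most

$$z+kr+|W_T|\le Kr+\frac{6C|W|\ln^2n}t\le\frac{7C|W|\ln^2n}t\le\frac{|W|}{\sqrt t}.$$

After q−1 iterations of Case 2 we would have |W| ≤ 1. So within q iterations either no point is free or Case 1 occurs. This proves the claim. □

### 5.3 Analysis

**Theorem 10** *Suppose an optimal (r, ϵ)-gather clustering has k clusters, and $m\ge\lceil k+z/r\rceil^2n^\delta$. Then a 4-approximation can be computed w.h.p. in $O(\delta^{-7})=O(1)$ rounds, with O(n) total memory and polynomial local time. Every cluster has at least r points, and at most z points are discarded.*

**Proof.** Take $K=\lfloor\sqrt{m/n^\delta}\rfloor$ and apply Lemma 3 to Algorithm 6. By Lemma 9, the radius is at most $2D\le4R^*$, and the number of rounds is $O(q^5h^2)$. □

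If z = O(kr) and $m\le n^{1-\Omega(1)}$, the assumption $pk^2\le m$ of [2] implies ours for a suitable δ. For larger z, ours is an additional requirement. Section 3 shows that some requirement of this kind is necessary.

If the total memory can hold all pairwise distances, Armon's rule [3] can be combined directly with Algorithm 1.

**Theorem 11** *If $m\ge(n/r)n^\delta$, a 3-approximation for (r, ϵ)-gather can be computed w.h.p. in O(1) rounds with $O(n^2)$ total memory.*

**Proof.** Let $\rho(v)$ be the least radius with $|B(v,\rho(v))|\ge r$, and let $\lambda(x)=\min_{v\in P}\max\{d(x,v),\rho(v)\}$. Let R be the (n−z)-th smallest value of λ. Every point clustered by the optimum has $\lambda(x)\le R^*$, as witnessed by its center. Hence $R\le R^*$.

To compute these values, split P into blocks of about $\sqrt m$ points, and send every pair of blocks to a server through broadcast trees. This produces all distances in O(1) rounds. Sorting and prefix computations on N words take $O(\log_mN)$ rounds and O(N) total memory w.h.p. [7]. A constant number of them yields ρ, λ and R.

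Let V = {v : ρ(v) ≤ R}. The balls of radius R around a 2R-separated subset of V are disjoint, so such a subset has at most n/r points. By Lemma 1, the servers holding the input can find a 2R-net S of V.

Assign each point of B(S,3R) to its nearest center. Each s ∈ S receives all of B(s,R), which has at least r points. A point with λ(x) ≤ R is within R of V, and hence within 3R of S. So at most z points are discarded. □

## 6 Conclusion and Open Problems

Metric r-gather and lower-bounded k-center can be approximated within the optimal factor 2 in a constant number of MapReduce rounds, with linear total memory and exact cluster sizes. For randomized algorithms with $m\ge k^2n^\delta$, this answers the question in [2] of improving the factor and the number of rounds.

We have not removed the dependence of the memory on k, which [2] also asks about. A first step would be factor 2 with memory $kn^\delta$. We also do not know whether randomness is necessary, or whether (r, ϵ)-gather has a polynomial-time approximation with factor below 3, even sequentially.
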